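# Two Hidden Dimensions Force the Trade-off between Watermark Strength and Speculative Sampling Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased watermarking and speculative sampling both change how a language model is sampled while leaving its output distribution intact. Hu and Huang proved that no non-trivial watermark can be combined with speculative sampling at no cost to either. Their theorem asks the scheme to work on every pair of distributions over the vocabulary, whereas a language model outputs only a low-dimensional softmax family. We prove the no-go theorem for a single softmax head and for arbitrarily accurate drafts. It holds for every vocabulary size, under an explicit condition that almost every head of rank at least two satisfies, and it fails for every head of rank one. We then confine the hidden state to a connected open set or to a patch of a sphere. Under general-position conditions, we determine all watermarks that maintain both strength and efficiency. A non-trivial one exists exactly when some token's probability is bounded away from zero, and we bound the best possible strength from above and below.

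## 1 Introduction

Speculative sampling [1, 2] lowers the latency of a large language model by letting a cheap draft model propose tokens for the target model to verify. Unbiased watermarking [3] makes generated text traceable by correlating tokens with a secret code. A provider would like to use both.

Hu and Huang [4] showed that the two conflict. On a vocabulary of more than two tokens, suppose a scheme maintains the watermarked distribution and the acceptance rate for all targets $P$ and drafts $Q$ in the probability simplex. Then it carries no watermark. Later work avoids this conclusion by letting the watermarked output depend on the drafter [5, 6] or by using several drafts [7].

The hypothesis of the theorem asks for much more than a provider needs. The outputs of a model with hidden dimension $d$ lie in a $d$-dimensional softmax family [8, 9]. For Llama-7b, this is 4,096 dimensions inside a simplex of dimension 31,999. The proof in [4] uses distributions supported on two or three tokens, and none of these is a softmax output. This leaves a question open:

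> *Can a watermark designed for one model maintain both strength and sampling efficiency on the distributions that this model can output?*

The answer depends on the geometry of the output layer. Call such a watermark *lossless*. Our contributions are the following.

- **A stronger no-go theorem (Theorem 1).** If no two differences of output embeddings are parallel, every lossless watermark on the softmax family is trivial. Only nearby pairs $(P,Q)$ need to be tested. The theorem of [4] follows from the full-rank case, and ours holds down to rank two.
- **A classification for restricted hidden states (Theorem 8).** On a connected open set or a spherical patch, every lossless watermark for a head in general position is a multiple of $P$ plus polynomials in the log-probabilities.
- **Bounds on lossless strength (Theorem 9).** For generic heads of the usual dimensions, the strength is at most $2m\log(e/m)$, where $m$ is the probability mass common to all outputs. We construct a lossless watermark that gives a corresponding lower bound.
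- **Examples of sharpness (Section 6).** Non-trivial lossless watermarks exist for every head of rank one and for special heads of every rank.

| Distributions on which the scheme must work | Lossless watermarks |
|---|---|
| The whole simplex [4] | Only the trivial one |
| A generic head of rank $\ge 2$, all hidden states | Only the trivial one |
| A head in general position, restricted hidden states | Classified; non-trivial ones exist iff $m>0$ |
| A head of rank one, or a hypercube head | Non-trivial ones exist |

## 2 Preliminary

Let $\Sigma=\{1,\dots,n\}$ with $n\ge3$. A watermark consists of a random code $E$ and a reweighting $P\mapsto R_E(P)$ of distributions on $\Sigma$. We always assume that $R$ is unbiased: $\mathbb E[R_E(P)]=P$. We measure its strength by
$$S(P)=\mathbb E\,\mathrm{TV}(R_E(P),P).$$
This is the most that watermarking can raise the mean of a $[0,1]$-valued score of the token and the code. Standard speculative sampling accepts a draft with probability $\alpha(P,Q)=\sum_i\min(P(i),Q(i))=1-\mathrm{TV}(P,Q)$.

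A *head* consists of embeddings $w_i\in\mathbb R^d$ and biases $b_i\in\mathbb R$. For a hidden state $h$, put
$$\ell_i=\langle w_i,h\rangle+b_i,\quad Z=\sum_i e^{\ell_i},\quad p_i=e^{\ell_i}/Z,\quad u_i=\log p_i,\quad \mu=\sum_i p_iw_i ,$$
and $P_h=(p_1(h),\dots,p_n(h))$. We assume that the embeddings affinely span $\mathbb R^d$, which can be arranged by translating them and projecting $h$. We call $d$ the *rank*. Then
$$\nabla u_i=w_i-\mu,\qquad \nabla^2u_i=-\nabla\mu=-\sum_jp_j(w_j-\mu)^{\otimes2}\prec0. \tag{1}$$
So each $u_i$ is strictly concave and $\mu$ is an open map. Every derivative of $u_i$ of order at least two is minus a cumulant of the embeddings under $p$. It is therefore a polynomial in $p$ that vanishes at point masses.

Further related work is discussed in Appendix A.

## 3 Two Reweight Framework on a Fixed Head

We use the framework of [4]. A draft token is sampled from a second reweighting $R'_E(Q)$, which need not be unbiased. A kernel $A(j|i)$, which may depend on $P$, $Q$ and $E$, turns it into the output. The scheme has *loss at most $\varepsilon$* on $(P,Q)$ if
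$$A\circ R'_E(Q)=R_E(P)\ \text{ a.s.},\qquad \mathbb E\Big[\sum_iA(i|i)R'_E(Q)(i)\Big]\ge\alpha(P,Q)-\varepsilon. \tag{2}$$
The two conditions of the no-go theorem in [4] imply (2) with $\varepsilon=0$.

Let $H$ be a set of hidden states. A scheme is *lossless on $H$* if (2) holds with $\varepsilon=0$ for all pairs $(P_h,P_{h'})$ with $h,h'\in H$. It is *locally lossless* if it is lossless on some neighborhood of each point of $H$. It is *trivial* if $R_E(P_h)=P_h$ almost surely for each $h\in H$. The scheme may depend arbitrarily on the head and on $H$. Here the drafter shares the target's head, as in EAGLE [10]. Appendix C treats other drafters.

Call a watermark *monotone* if, for each $h\in H$, almost surely $R_E(P_h)(i)=F_{E,i}(p_i(h))$ with every $F_{E,i}$ nondecreasing. A monotone watermark gives a lossless scheme. Take $R'=R$ and run standard speculative sampling on $(R_E(P),R_E(Q))$, as in [4]. The output has law $R_E(P)$, and the acceptance rate is
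$$\sum_i\mathbb E\,F_{E,i}\big(\min(P(i),Q(i))\big)=\alpha(P,Q). \tag{3}$$

## 4 No-go Theorem

**Theorem 1 (No-go theorem for a fixed head).** *Suppose that the differences $w_i-w_j$, $i<j$, are pairwise linearly independent. Then every locally lossless scheme on $H=\mathbb R^d$ is trivial.*

**Remark 2 (Scope).** The hypothesis holds for almost every head with $d\ge2$, however large $n$ is. For affinely independent embeddings, the $P_h$ fill the interior of the simplex, and Lemma 3 extends triviality to its boundary. This recovers [4, Theorem 1].

The proof uses four lemmas. The first is a quantitative form of the opening step in [4].

**Lemma 3 (Small loss gives coordinatewise control).** *If the loss is at most $\varepsilon$ on $(P,Q)$ and on $(Q,Q)$, then for every $i$,*
$$\mathbb E|R_E(P)(i)-R_E(Q)(i)|\le|P(i)-Q(i)|+4\varepsilon .$$

Call a tuple $(f_i)$ of functions on $H$ *admissible* if $|f_i|\le p_i$, the sum $\sum_if_i$ is a constant $c$, and each point has a neighborhood on which $|f_i(h)-f_i(h')|\le|p_i(h)-p_i(h')|$. For a locally lossless scheme and a measurable $\varphi$ with $|\varphi|\le1$, Lemma 3 shows that
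$$f_i^\varphi(h)=\mathbb E[\varphi(E)R_E(P_h)(i)] \tag{4}$$
is admissible, with $c=\mathbb E\varphi$.

A *relation* is a tuple of continuous functions $g_i$ with $\sum_ig_i=0$ such that, near each point where $du_i\neq0$, we have $g_i=G_i(u_i)$ for a continuous $G_i$. If $f$ is admissible, then $(f_i-cp_i)$ is a relation.

**Lemma 4 (A differential system).** *Let $J\subseteq\Sigma$ with $|J|\ge2$. Suppose that $\sum_{j\in J}G_j(u_j)=0$ on an open subset $U$ of $\mathbb R^d$ or of a sphere, with each $G_j$ continuous.*

*(a) The functions $G_j(u_j)$ are analytic wherever the $du_j$, $j\in J$, are pairwise independent.*

*(b) Let $U$ be open in $\mathbb R^d$, and let $\mu^*$ be such that the vectors $w_j-\mu^*$, $j\in J$, are pairwise independent. There is a polynomial $\Lambda$ with $\Lambda(\mu^*)\ne0$ such that, where $\Lambda(\mu)\neq0$, the vector $Y=(G_j^{(l)}(u_j))_{j\in J,\,0\le l<n}$ satisfies*
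$$\partial_\eta Y=\Omega_\eta(p)\,Y\qquad\text{for every direction }\eta. \tag{5}$$
*Neither $\Lambda$ nor $\Omega$ depends on the $G_j$. The matrix $\Omega_\eta$ is linear in $\eta$, and its entries are polynomials in $p$ divided by $\Lambda(\mu)$. For $l\le n-2$, row $(j,l)$ reads $\partial_\eta Y_{jl}=\langle w_j-\mu,\eta\rangle Y_{j,l+1}$. The remaining rows of $\Omega_\eta$ vanish at any point mass with $\Lambda(\mu)\ne0$. The same system holds for holomorphic $G_j$ and complex $h$.*

**Lemma 5 (Unique continuation).** *Let $H$ be a connected open subset of $\mathbb R^d$ with $d\ge2$, or of a sphere in $\mathbb R^d$ with $d\ge3$. Suppose the $du_i$ are pairwise independent at some point of $H$. Then a relation that vanishes on a nonempty open subset vanishes on $H$.*

An *exponential polynomial of order $\rho$* is a finite sum $\sum_\lambda q_\lambda(\tau)e^{\lambda\tau}$ with polynomial coefficients and $\operatorname{Re}\lambda=\rho$ throughout. We repeatedly use the following fact:
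$$\text{an exponential polynomial of order $\rho$ that is $o(e^{\rho\tau})$ as $\tau\to\infty$ is zero.} \tag{6}$$
Indeed, after division by $e^{\rho\tau}$, the coefficient of the highest power of $\tau$ would otherwise be a trigonometric sum with positive mean square.

**Lemma 6 (Leading term of a solution).** *Let $Y\ne0$ solve $Y'=(N+O(e^{-\delta\tau}))Y$ on a half-line, with $N$ constant and $\delta>0$. Then there are $\sigma<\rho$ and $v\ne0$ such that $e^{N\tau}v$ has order $\rho$ and $Y(\tau)=e^{N\tau}v+O(e^{\sigma\tau})$.*

These lemmas are proved in Appendix B.

**Proof of Theorem 1.** We prove the following claim.

*Claim. Every admissible tuple on $\mathbb R^d$ with sum $c$ equals $(cp_i)$.*

Applied to (4), the claim gives $\mathbb E[\varphi(E)(R_E(P_h)(i)-p_i(h))]=0$ for every $\varphi$, which proves the theorem. Note that the hypothesis forces $d\ge2$ and that no three embeddings are collinear.

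*Step 1: each $f_i$ is a function of $p_i$.* The range of $p_i$ is an interval with infimum $0$. For $0<s<\sup p_i$, the set $\{p_i\ge s\}$ is closed and convex with nonempty interior, and by strict concavity it contains no line. Its boundary $\{p_i=s\}$ is therefore connected. The maximum of $p_i$ is attained at most once.

Since $f_i$ is locally constant on each level set, $f_i=F_i(p_i)$ for some function $F_i$. We have $\nabla p_i\neq0$ below the supremum, so admissibility makes $F_i$ locally, and hence globally, 1-Lipschitz. Also $|F_i(p)|\le p$.

*Step 2: two of the functions are linear.* Relabel so that $[w_1,w_2]$ is an edge of the convex hull of the embeddings. Choose $\xi\perp w_1-w_2$ with $y_j:=\langle w_1-w_j,\xi\rangle>0$ for all $j\ge3$. No other difference is parallel to the edge, so after perturbing $\xi$ the $y_j$ are distinct. Let $y_3$ be the smallest.

Fix $q\in(0,1)$ and a point $z$ at which $p_1/(p_1+p_2)=q$. Along $z+\tau\xi$ this ratio is constant, and $r=1-p_1-p_2$ decreases continuously to $0$. Moreover $p_3=r+o(r)$ and $p_j=o(r)$ for $j\ge4$. Hence
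$$F_1((1-r)q)+F_2((1-r)(1-q))+F_3(r)=c+o(r). \tag{7}$$
Letting $r\to0$ gives $F_1(q)+F_2(1-q)=c$ for all $q$. Wherever $F_1$ is differentiable, we thus have $F_2'(1-q)=F_1'(q)$. Expanding (7) at such a point gives
$$\lim_{r\to0}F_3(r)/r=qF_1'(q)+(1-q)F_2'(1-q)=F_1'(q).$$
The left side does not depend on $q$, so the Lipschitz function $F_1$ is affine. Since $F_1(0+)=F_2(0+)=0$, we obtain $F_1(p)=F_2(p)=cp$.

*Step 3: all of the functions are linear.* Put $G_j(u)=F_j(e^u)-ce^u$ and $J=\{2,\dots,n\}$. Since $G_1=0$, we have $\sum_{j\in J}G_j(u_j)=0$. The vectors $w_j-w_1$ are pairwise independent, so Lemma 4(b) applies with $\mu^*=w_1$.

Choose a new $\xi$ with $y_j:=\langle w_1-w_j,\xi\rangle>0$ for all $j\in J$. Along $h=\tau\xi$, the distribution $p$ converges exponentially fast to the point mass at token 1. So $Y'=(N+O(e^{-\delta\tau}))Y$ for large $\tau$, where
$$(NY)_{jl}=-y_jY_{j,l+1}\quad(l\le n-2),\qquad (NY)_{j,n-1}=0 .$$
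This matrix is nilpotent. If $Y\ne0$ on the ray, Lemma 6 gives $Y=e^{N\tau}v+o(1)$ with $v\neq0$. The $(j,0)$ entries of $e^{N\tau}v$ are polynomials. They tend to zero because $|Y_{j0}|\le(1+|c|)p_j$, so they vanish. The other entries are multiples of their derivatives, so $v=0$, a contradiction.

Thus $Y$ vanishes at a point where $\Lambda(\mu)\neq0$, and by (5) it vanishes on a ball. Since $\mu$ is open, it somewhere avoids every line through two embeddings, and there all the $du_i$ are pairwise independent. Lemma 5 now gives $f_i-cp_i=0$ on $\mathbb R^d$. ∎

The obstruction survives a small loss and is visible on finitely many hidden states.

**Corollary 7.** *Under the hypothesis of Theorem 1, for every $h_0$ and $s>0$ there are $\varepsilon>0$ and a finite set $H_0\ni h_0$ such that no scheme with $S(P_{h_0})\ge s$ has loss at most $\varepsilon$ on all pairs from $H_0$.*

## 5 Watermarks That Maintain Both Strength and Sampling Efficiency

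Theorem 1 sends the hidden state to infinity. In a transformer, the final normalization places it on a sphere, once the learned affine map is absorbed into the head [11]. We now treat restricted hidden states. The proofs are in Appendix B.

### 5.1 Classification

We consider two settings.

- **(Open)** $H\subseteq\mathbb R^d$ is nonempty, connected and open. Any four or fewer embeddings are affinely independent.
- **(Sphere)** $H$ is a nonempty connected open subset of a sphere centered at $0$, and $d\ge3$. At some point $h$ of this sphere, the $n+1$ quadratic forms $|\eta|^2$ and $\langle w_i-\mu(h),\eta\rangle^2$ on $h^\perp$ are linearly independent.

The first condition holds for almost every head with $d\ge3$. The second holds for almost every head with $d<n<d(d-1)/2$. This range includes the dimensions of the Llama models used in [4].

In (Sphere), set $D=1$. In (Open), let $D$ be the largest $k\ge0$ for which the $n$ polynomials $(\langle w_i,h\rangle-t)^k$ in $(h,t)$ are linearly dependent. Then $D\le n-2$, and $D\le1$ for almost every head with $n\le\binom{d+2}2$.

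**Theorem 8 (All lossless watermarks).** *Assume (Open) or (Sphere). An unbiased watermark $R$ belongs to a locally lossless scheme on $H$ if and only if it is monotone with*
$$F_{E,i}(p)=a_E\,p+\psi_{E,i}(\log p), \tag{8}$$
*where the $\psi_{E,i}$ are polynomials of degree at most $D$ that satisfy*
$$\sum_i\psi_{E,i}(\ell_i(h)-t)=1-a_E\qquad\text{for all }(h,t)\in\mathbb R^{d+1}. \tag{9}$$
*In that case $R$ belongs to a scheme that is lossless on all of $H$.*

### 5.2 The strength of a lossless watermark

Let $m_i=\inf_Hp_i$ and $m=\sum_im_i$. Define
$$L_i(h)=\log\frac{e\,p_i(h)}{m_i},\qquad \kappa(h)=\sum_im_iL_i(h),$$
with $L_i=0$ when $m_i=0$. By Jensen's inequality, $\kappa(h)\le m\log(e/m)$.

**Theorem 9 (Lossless strength).** *Assume (Open) or (Sphere).*

1. *A non-trivial lossless scheme on $H$ exists if and only if $m>0$.*
2. *Every locally lossless scheme satisfies $S(P_h)\le C_D\sum_im_iL_i(h)^D$, where $C_D$ depends only on $D$. If $D\le1$, it satisfies $S(P_h)\le2\kappa(h)$.*
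3. *For each $h_0\in H$, some lossless scheme has $S(P_{h_0})$ at least the sum of all but the $d+2$ largest terms of $\kappa(h_0)$.*

Suppose that $D\le1$ and that the $d+2$ largest of the $n$ terms carry at most half of $\kappa(h_0)$. Then the optimal lossless strength at $h_0$ lies between $\kappa(h_0)/2$ and $2\kappa(h_0)$.

### 5.3 Algorithm

The watermark of part 3 exploits the linear dependencies among the log-probabilities.

1. Form the polytope of vectors $\nu\ge0$, supported on $\{i:m_i>0\}$, that satisfy
$$\sum_i(\nu_i-m_i)\,\big(1,\ w_i,\ L_i(h_0)\big)=0\in\mathbb R^{d+2}. \tag{10}$$
2. Write its point $(m_i)$ as a convex combination of vertices. Let the code $E=\nu$ be a vertex drawn with these weights.
3. Reweight both the target and the draft by
$$R_\nu(P_h)(i)=p_i(h)+(\nu_i-m_i)L_i(h), \tag{11}$$
and run standard speculative sampling on the reweighted pair.

## 6 Examples

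Two examples show that neither the rank threshold nor a condition on the embeddings can be removed from Theorem 1. In both, $H=\mathbb R^d$ and the code $E$ is a uniform sign.

**Every head of rank one.** Let $w_1$ be a smallest embedding and $w_n$ a largest. Then $p_1'<0<p_n'$ on $\mathbb R$. Choose a smooth, compactly supported $g\ne0$ so small that $|g|\le\min(p_1,p_n)$ and $|g'|\le\min(|p_1'|,|p_n'|)$. Add $Eg(h)$ to the probability of token 1 and subtract it from that of token $n$. Each new probability is a nondecreasing function of the old one. So this non-trivial unbiased watermark is lossless by (3).

**Hypercube heads.** Let the embeddings be the points of $\{0,1\}^d$, with zero biases. Then $P_h$ is a product of Bernoulli distributions with parameters $x_1,\dots,x_d$. Let $\sigma_i=\pm1$ be the parity of $w_i$. We have
$$\sum_i\sigma_ip_i^2=\prod_k\big((1-x_k)^2-x_k^2\big)=\prod_k(1-2x_k)=\sum_i\sigma_ip_i .$$
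Hence $R_E(P_h)(i)=p_i+E\sigma_ip_i(1-p_i)$ is an unbiased reweighting. Each coordinate is $p_i^2$ or $2p_i-p_i^2$, so the watermark is monotone and lossless. Its strength is $\frac12(1-\sum_ip_i^2)$, which approaches $\frac12$ at $h=0$ as $d$ grows. Here no three embeddings are collinear and $m=0$. So excluding collinear triples would not suffice in Theorems 1, 8 or 9.

## 7 Conclusion

The conflict between watermarking and speculative sampling is already present in a generic two-dimensional softmax family, and between arbitrarily close distributions. Restricting the hidden state permits lossless watermarks. For heads in general position, these have the explicit form (8), and their strength is limited by the mass that all outputs share.

## A Related Works

### A.1 Watermarking under speculative sampling

The closest work is [4]. We take from it the framework, the observation that losslessness forces a coordinatewise monotone reweighting, and the idea of verifying between two reweighted distributions. On the whole simplex, the equation $\sum_iF_i(p_i)=1$ is solved by moving mass among three tokens. A low-rank head generally allows no such move.

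He et al. [5] make the acceptance decision pseudorandom and obtain maximal mutual information at the optimal acceptance rate. Sander et al. [6] preserve acceptance by reusing the unfinished part of an exponential race. In both, the output given the code depends on the drafter, so the first condition in (2) is dropped. Liu et al. [7] raise acceptance with more drafts. To our knowledge, the no-go theorem has not previously been studied on a fixed softmax family.

If every $R_E(P)$ is a point mass, the problem becomes correlated sampling, for which sharp worst-case bounds are known [12, 13, 14]. Our theorems allow arbitrarily weak watermarks and fix the family of distributions in advance. The quantity $m$ is the Doeblin coefficient, and the construction for Theorem 9(1) is Doeblin's splitting [15]. The linear dependencies among log-probabilities used in (11) are well known [8, 9].

### A.2 Functional equations

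Our relations are the *abelian relations* of web geometry. Reducing them to a linear differential system and continuing them analytically is a classical method that goes back to Abel [16, 17]. Marín, Pereira and Pirio [18] showed that the relations of a planar web with a transverse infinitesimal symmetry are exponential polynomials. We use that idea for a limit of the softmax web, in which such a symmetry appears. Lemma 6 is a standard fact of asymptotic integration; compare [19].

## B Proofs

**Proof of Lemma 3.** Given $E$, the draft and the output are a coupling of $R'_E(Q)$ and $R_E(P)$. So (2) gives $\mathbb E\,\mathrm{TV}(R_E(P),R'_E(Q))\le\mathrm{TV}(P,Q)+\varepsilon$. In the same way, $\mathbb E\,\mathrm{TV}(R_E(Q),R'_E(Q))\le\varepsilon$. By the triangle inequality,
$$\sum_i\Big(\mathbb E|R_E(P)(i)-R_E(Q)(i)|-|P(i)-Q(i)|\Big)\le4\varepsilon .$$
Every summand is nonnegative by unbiasedness. ∎

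**Proof of Lemma 4.** Work in analytic local coordinates near a point where the $du_j$ are pairwise independent. The $u_j$ are submersions, so each $G_j^{(l)}(u_j)$ is a well-defined distribution and the chain rule holds. Differentiating $n$ times gives
$$\sum_{j\in J}G_j^{(n)}(u_j)\,(du_j)^{\otimes n}=-\sum_{j\in J}\sum_{l=1}^{n-1}G_j^{(l)}(u_j)\,B_{jl}. \tag{12}$$
Each term of the tensor $B_{jl}$ is a product of $l$ derivatives of $u_j$ of total order $n$.

The tensors $(du_j)^{\otimes n}$ are linearly independent. Indeed, for each $j$ some product of $n$ linear forms is nonzero at $du_j$ and zero at all the others. Cramer's rule therefore expresses each $G_j^{(n)}(u_j)$ linearly in $Y$. Together with the chain rule, this gives a system $\partial_\eta Y=\Omega_\eta Y$ with analytic coefficients.

Locally $Y$ lies in some Sobolev space, and the system puts $\nabla Y$ in the same space. By iteration $Y$ is smooth. Along the segment from a fixed point to $h$, it solves a linear ODE that depends analytically on $h$. So it is analytic, which proves (a).

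For (b), let $\Lambda(\mu)$ be a maximal minor of the tensors $(w_j-\mu)^{\otimes n}$ that is nonzero at $\mu^*$. The $B_{jl}$ are polynomials in $p$. Since $l<n$, each of their terms contains a derivative of order at least two, so they vanish at point masses. The calculation is the same for holomorphic functions. ∎

**Proof of Lemma 5.** We first show that two of the functions, say $u_j$ and $u_k$, cannot both be constant on a piece of hypersurface in $H$. The embeddings are distinct, so such a piece would lie in a hyperplane $\{\ell_j-\ell_k=\text{const}\}$. In $\mathbb R^d$ it would contain a segment, contrary to strict concavity.

In a sphere it would contain a circular arc. In the angle $\theta$ of that arc,
$$1/p_j=\sum_ic_i\exp\big(r_i\cos(\theta-\theta_i)\big),\qquad c_i>0,\ r_i\ge0 .$$
Some $r_i$ is positive because the embeddings affinely span $\mathbb R^d$. Take $i$ with $r_i$ maximal, put $\theta=\theta_i+\mathrm is$, and let $s\to\infty$. The terms with the same $(r_i,\theta_i)$ are positive multiples of $e^{r_i\cosh s}$ and dominate the others. So this entire function of $\theta$ is not constant on any arc.

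Now let $V\subset H$ be the zero set of the nonzero analytic function $\prod_{i<j}|du_i\wedge du_j|^2$. By Lemma 4(a), the relation $g$ is analytic off $V$, so it vanishes on some component of $H\setminus V$.

By the stratification theorem [20, §2], $V$ is a locally finite disjoint union of analytic submanifolds, and the frontier of each is a union of others of lower dimension. A generic path avoids those of codimension at least two and crosses the rest transversally, finitely many times. So it suffices to pass across a connected hypersurface piece $M$, on one side of which $g=0$.

By continuity, $g=0$ on $M$. All but at most one of the $u_i$ are nonconstant on $M$. By analyticity, there is a point of $M$ at which each of these has nonzero differential along $M$. For each such $i$, the function $G_i$ vanishes near the value of $u_i$ at that point, so $g_i$ vanishes on a full neighborhood. The remaining $g_i$ vanishes there because the sum is zero. By analyticity, $g=0$ on the component on the other side. ∎

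**Proof of Lemma 6.** Gronwall's inequality, used in both time directions, shows that $\rho=\limsup\tau^{-1}\log|Y(\tau)|$ is finite. Thus $r:=Y'-NY=O(e^{(\rho-\delta/2)\tau})$. Choose $\sigma\in(\rho-\delta/2,\rho)$ so that no eigenvalue of $N$ has real part in $[\sigma,\rho)$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for real parts below and above $\sigma$. Then
$$Y_1(\tau)=\int_{\tau_0}^\tau e^{N(\tau-s)}\Pi_-r(s)\,ds-\int_\tau^\infty e^{N(\tau-s)}\Pi_+r(s)\,ds$$
is $O(e^{\sigma\tau})$, and $Y-Y_1=e^{N\tau}v'$ for some $v'$. Take $v=\Pi_+v'$. By the definition of $\rho$, the vector $v$ is nonzero and has no component for eigenvalues of real part above $\rho$. ∎

**Proof of Corollary 7.** Suppose not, and let $h_0,h_1,\dots$ be dense in $\mathbb R^d$. For each $k$, take a scheme $R^k$ with $S(P_{h_0})\ge s$ and loss at most $1/k$ on $\{h_0,\dots,h_k\}$. Along a subsequence, one fixed token $i$ has $\mathbb E|R_E^k(P_{h_0})(i)-p_i(h_0)|\ge2s/n$. Let $\varphi_k$ be the sign of this difference, and form the tuples (4).

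A diagonal subsequence converges at every $h_j$. By Lemma 3, the limit extends continuously to an admissible tuple $f$ on $\mathbb R^d$. It satisfies $f_i(h_0)-cp_i(h_0)\ge2s/n$, which contradicts the Claim in the proof of Theorem 1. ∎

For Theorem 8, call a relation *standard* if $g_i=ap_i+\psi_i(u_i)$, where the $\psi_i$ are polynomials with $\sum_i\psi_i(\ell_i(h)-t)=-a$ identically in $(h,t)$.

**Lemma 10 (A function equation).** *Under (Open) or (Sphere), every relation on $H$ is standard, with $\deg\psi_i\le D$.*

**Proof.** In both settings, the $du_i$ are pairwise independent on a dense open subset of $H$. Under (Open), this holds because $\mu$ is open. Under (Sphere), the forms remain independent on a dense open set by analyticity, and their independence implies that of each pair $du_i,du_j$. By Lemma 5, it suffices to show that the relation is standard near one point.

*The case (Sphere).* Work near a point of $H$ where the forms are independent. The $G_i$ are analytic there, and $\Phi=\sum_iG_i(u_i)$ is defined on a neighborhood in $\mathbb R^d$. It vanishes on the sphere, so there $\nabla\Phi=\chi h$ for a scalar function $\chi$. Differentiating twice along great circles gives $\nabla^2\Phi(\eta,\eta)=\chi|\eta|^2$ for $\eta\perp h$. With $a=\sum_iG_i'(u_i)$, equation (1) turns this into
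$$\sum_i\big(G_i''(u_i)-ap_i\big)\langle w_i-\mu,\eta\rangle^2=\chi|\eta|^2 .$$
So $\chi=0$ and $a=G_i''(u_i)e^{-u_i}$ for every $i$. On the sphere, $a$ is thus a function of $u_1$ and also a function of $u_2$, so it is locally constant.

Hence $G_i(u)=ae^u+\lambda_iu+c_i$. The definition of $a$ gives $\sum_i\lambda_i=0$, and then $\nabla\Phi=0$ gives $\sum_i\lambda_iw_i=0$. So the relation is standard, with degree at most one.

*The case (Open).* The degree bound follows by taking the top homogeneous part of the identity that defines a standard relation. It remains to prove standardness. We continue the relation toward a triangular face of the convex hull, solve it in the limit, and show that the limit determines it. Coefficients may be complex until the last step.

*Step 1: continuation to a tube.* A two-dimensional face of the convex hull contains exactly three embeddings, say $w_1,w_2,w_3$. Choose $\xi$ so that $y_i=\langle w_1-w_i,\xi\rangle$ is zero for $i\le3$ and positive for $i\ge4$. If $n=3$, take $\xi=0$. Put
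$$Z_0=\sum_{i\le3}e^{\ell_i},\qquad v_i=\ell_i-\log Z_0\quad(i\in\Sigma),\qquad x_i=e^{v_i}\quad(i\le3).$$
Lines through two embeddings meet the relative interior of the triangle in finitely many points. So we can choose a real $z^*$ such that $\mu^*=\sum_{i\le3}x_i(z^*)w_i$ lies on none of these lines. Apply Lemma 4(b) with this $\mu^*$ and $J=\Sigma$.

System (5) has holomorphic coefficients on
$$X=\{h\in\mathbb C^d:Z\ne0,\ \Lambda(\mu)\ne0\}.$$
This set is connected, being the complement of a proper analytic set. It meets $H$ because $\mu$ is open.

A germ of a solution at a point of a convex open subset of $X$ extends to that subset. To see this, solve the ODE along segments from the point and apply the identity theorem. So the vector $Y$ of our relation, near some $h_0\in H\cap X$, continues along every path in $X$. It still satisfies (5) and $\sum_iY_{i0}=0$.

Let $B$ be a small complex ball around $z^*$. For some $\delta>0$, uniformly in $z\in B$,
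$$p(z+\tau\xi)=(x_1,x_2,x_3,0,\dots,0)+O(e^{-\delta\tau}),\qquad u_i(z+\tau\xi)=v_i(z)-y_i\tau+O(e^{-\delta\tau}). \tag{13}$$
For large $\tau_0$, the convex tube $T=\{z+\tau\xi:z\in B,\ \tau>\tau_0\}$ therefore lies in $X$. Continue $Y$ to $T$.

In Steps 2–4, $Y$ is any nonzero solution of (5) on $T$ with $\sum_iY_{i0}=0$. We write $Y(z,\tau)=Y(z+\tau\xi)$.

*Step 2: the leading term.* By uniqueness for ODEs, $Y$ vanishes nowhere, so Lemma 6 applies to $Y(z^*,\cdot)$. Solving (5) along the segment from $z^*+\tau\xi$ to $z+\tau\xi$ gives $Y(z,\tau)=M(z,\tau)Y(z^*,\tau)$. By (13) and Gronwall's inequality, $M=M^\infty(z)+O(e^{-\delta\tau})$, with $M^\infty$ holomorphic and $M^\infty(z^*)=I$. Hence
$$Y(z,\tau)=Y^\infty(z,\tau)+O(e^{\sigma\tau}),\qquad\sigma<\rho, \tag{14}$$
where $Y^\infty\ne0$ is an exponential polynomial of order $\rho$ with coefficients holomorphic in $z$.

Cauchy's estimates let us differentiate (14) in $z$. By (6), $Y^\infty(z+s\xi,\tau)=Y^\infty(z,\tau+s)$ for small real $s$, so $\partial_\tau Y^\infty=\partial_\xi Y^\infty$. Substitute (14) into the equations for $Y$ and use (6) again. For $l\le n-2$ this yields
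$$\sum_iY^\infty_{i0}=0,\qquad\partial_\eta Y^\infty_{il}=(\partial_\eta v_i)\,Y^\infty_{i,l+1},\qquad\partial_\tau Y^\infty_{il}=-y_iY^\infty_{i,l+1}. \tag{15}$$
Since $dv_i\ne0$, the entries $Y^\infty_{i0}$ determine the others, so they are not all zero.

For $i\le3$, equation (15) shows that $Y^\infty_{i0}=\gamma_i(x_i)$ near $z^*$, for a holomorphic $\gamma_i$. For $j\ge4$, note that (15) also holds for complex $\tau$. It shows that $Y^\infty_{j0}\big(z,(v_j(z)-u)/y_j\big)$ does not depend on $z$. Therefore
$$Y^\infty_{j0}=\sum_{\operatorname{Re}\lambda=\rho}\psi_{j\lambda}(v_j-y_j\tau)\,e^{-\lambda v_j/y_j}\,e^{\lambda\tau}$$
for polynomials $\psi_{j\lambda}$ with constant coefficients.

*Step 3: only $\lambda=0$ occurs.* Suppose that some $\psi_{j\lambda}\ne0$ with $\lambda\ne0$. In $\sum_iY^\infty_{i0}=0$, take the coefficient of $\tau^ke^{\lambda\tau}$ with $k=\max_j\deg\psi_{j\lambda}$. This gives
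$$\sum_{j\ge4}c_je^{-\lambda v_j(z)/y_j}=0,$$
with the $c_j$ not all zero. By analyticity, the identity holds for all real $z$.

The vectors $(w_j-w_1)/y_j$ are distinct, since no three embeddings are collinear. So there is an $\eta$ with $\langle w_2-w_1,\eta\rangle<0$ and $\langle w_3-w_1,\eta\rangle<0$ for which the numbers $\beta_j=\langle w_j-w_1,\eta\rangle/y_j$ are distinct. At $z=s\eta$, as $s\to\infty$, the identity becomes
$$\sum_{j\ge4}c_je^{-\lambda(b_j-b_1)/y_j}\,e^{-\lambda\beta_js}\,(1+o(1))=0 .$$
The exponents $-\lambda\beta_j$ are distinct. The nonzero terms whose exponents have the largest real part then contradict (6).

We conclude that *every nonzero solution has $\rho=0$*. Moreover $Y^\infty_{j0}=\psi_j(v_j-y_j\tau)$ for $j\ge4$, with $\psi_j$ a polynomial.

*Step 4: the three tokens on the face.* Complete $X_i=\ell_i(h)-t$, $i\le3$, to affine coordinates $(X_1,X_2,X_3,\zeta)$ on $\mathbb R^{d+1}$. Let $\Psi(X_1,X_2,X_3,\zeta)$ be the polynomial $\sum_{j\ge4}\psi_j(\ell_j(h)-t)$ in these coordinates. The graph $t=\log Z_0(h)$ is $\{\sum_{i\le3}e^{X_i}=1\}$. So (15) at $\tau=0$ gives
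$$\Psi(\log x_1,\log x_2,\log x_3,\zeta)=-\sum_{i\le3}\gamma_i(x_i) \tag{16}$$
on an open subset of $\{x_1+x_2+x_3=1\}\times\mathbb R^{d-2}$.

The three logarithms are algebraically independent over the rational functions on this plane. Indeed, continuation around the complex lines $x_i=0$ shifts them by arbitrary elements of $2\pi\mathrm i\,\mathbb Z^3$, and a polynomial vanishing on a translate of this lattice is zero. In particular, differentiating (16) in $\zeta$ shows that $\Psi$ does not depend on $\zeta$.

The operator
$$(\partial_{x_1}-\partial_{x_2})(\partial_{x_2}-\partial_{x_3})(\partial_{x_3}-\partial_{x_1})=\sum_{i\ne j}\pm\,\partial_{x_i}^2\partial_{x_j}$$
acts along the plane and annihilates the right side of (16). Therefore
$$\sum_{i\ne j}\pm\frac{1}{x_i^2x_j}\big[(\partial_{X_i}-1)\partial_{X_i}\partial_{X_j}\Psi\big](\log x)=0 .$$
The six monomials $x_i^{-2}x_j^{-1}$ are distinct and have the same degree, so they are linearly independent on the plane. By the algebraic independence of the logarithms, each polynomial in brackets is zero. Since $\partial_{X_i}-1$ is injective on polynomials, all mixed derivatives of $\Psi$ vanish. Thus $\Psi=-\sum_{i\le3}\psi_i(X_i)$ for some polynomials $\psi_1,\psi_2,\psi_3$.

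The functions $\gamma_i(x_i)-\psi_i(\log x_i)$ now sum to zero on the plane. Their three derivatives are equal to one another, and hence equal to a constant $a$. After absorbing constants into the $\psi_i$, we obtain
$$\gamma_i(x)=ax+\psi_i(\log x)\quad(i\le3),\qquad\sum_{i=1}^n\psi_i(\ell_i(h)-t)\equiv-a .$$

*Step 5: the limit determines the relation.* Let $Y$ be the continuation from Step 1. We may assume $Y\neq0$. Let $\widetilde Y$ be the solution of (5) that comes from the standard relation $ap_i+\psi_i(u_i)$ of Step 4.

By (13) and (15), $\widetilde Y-Y^\infty$ decays exponentially in $\tau$. By (14) with $\rho=0$, so does $Y-\widetilde Y$. This difference solves (5), and its $(i,0)$ entries sum to zero. If it were nonzero, Step 3 and (6) would rule out exponential decay. Hence $Y=\widetilde Y$.

Continue this identity back to $h_0$. The branch of $\log Z$ may change. This shifts all the $u_i$ by the same constant, which preserves standardness. Taking real parts of the coefficients completes the proof. ∎

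**Proof of Theorem 8.** Sufficiency and the last assertion follow from (3). For necessity, let $\mathcal V$ be the finite-dimensional space of tuples $(ap_i+\psi_i(u_i))_i$ on $H$ with $\deg\psi_i\le D$ and $\sum_i\psi_i(\ell_i(h)-t)$ constant. By Lemma 10, every tuple (4) lies in $\mathcal V$.

Point evaluations span the dual of $\mathcal V$. So there are finitely many pairs $(i_k,h_k)$ and tuples $e^k\in\mathcal V$ such that $f=\sum_kf_{i_k}(h_k)e^k$ for all $f\in\mathcal V$. As $\varphi$ in (4) is arbitrary, for each $h$ we have almost surely
$$R_E(P_h)(i)=\sum_kR_E(P_{h_k})(i_k)\,e^k_i(h).$$
This is (8), with bounded random coefficients. Equation (9) follows because the probabilities sum to one.

For nearby $h,h'$, Lemma 3 and unbiasedness show that the mean absolute value of $R_E(P_{h'})(i)-R_E(P_h)(i)$ equals the absolute value of its mean. So this difference is almost surely nonnegative when $p_i(h')>p_i(h)$. Take $h$ in a countable dense set on which $dp_i\ne0$, and let $h'\to h$ along a sequence. Almost surely $F'_{E,i}\ge0$ on a dense subset of the interval $p_i(H)$, and hence on all of it. ∎

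**Proof of Theorem 9.** *Part 2.* Use (8) and drop the subscript $E$. By continuity, almost surely $0\le F_i\le1$ on the nondegenerate interval $I_i=p_i(H)$. The function $p$ is not a polynomial in $\log p$ on any interval, so unbiasedness gives $\mathbb Ea=1$. Fix $h\in H$.

Suppose that $D\le1$, and write $\psi_i(u)=\lambda_iu+c_i$. By (9), $\sum_i\lambda_i=0$. Monotonicity gives $ap+\lambda_i\ge0$ on $I_i$, and summing at $p=p_i(h)$ gives $a\ge0$.

Put $K_i=m_iL_i(h)$, so that $0\le K_i\le p_i$. If $m_i>0$, then $\lambda_i\ge-am_i$ and
$$F_i(p_i)=F_i(m_i)+a(p_i-m_i)+\lambda_i\log(p_i/m_i)\ge a(p_i-K_i).$$
If $m_i=0$, the bounds on $F_i$ force $\lambda_i=0$ and $c_i\ge0$, and the same inequality holds. It follows that
$$a(1-\kappa)\le1,\qquad \mathrm{TV}(R_E(P_h),P_h)=\sum_i(p_i-F_i(p_i))_+\le\kappa+(1-\kappa)(1-a)_+ .$$
Since $\mathbb E(1-a)_+=\mathbb E(a-1)_+$ and $(1-\kappa)(a-1)_+\le\kappa$, we get $S(P_h)\le2\kappa$.

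For general $D$, put $\beta=1+\mathbb E|a|$. Then $\mathbb E|\psi_i(\log p)|\le\beta p$ on $I_i$. For $s\in I_i$ with $s\le p_i$, we claim that
$$\mathbb E|\psi_i(u_i)|\le C\beta\,s\log^D(ep_i/s),$$
where $C$ depends only on $D$. This is immediate if $p_i\le es$. Otherwise it follows from Lagrange interpolation at $D+1$ equally spaced nodes in $[\log s,\log s+1]$.

Let $s$ tend to $m_i$ and sum over $i$. With $U=\sum_i\mathbb E|\psi_i(u_i)|$ and $\kappa_D=\sum_im_iL_i^D$, we obtain $U\le C\beta\kappa_D$. Since $|1-a|\le\sum_i|\psi_i(u_i)|$, we also have $\beta\le2+U$ and $S(P_h)\le U$. If $C\kappa_D\le\frac12$, these give $S(P_h)\le4C\kappa_D$. Otherwise the same bound holds because $S(P_h)\le1$.

*Part 1.* If $m=0$, part 2 gives $S=0$. If $m>0$, note that $m<1$ because $P_h$ is not constant on $H$. With probability $m_i$, let $R_E(P_h)$ be the point mass at $i$. With probability $1-m$, let $R_E(P_h)(i)=(p_i-m_i)/(1-m)$. This watermark is unbiased, monotone and non-trivial.

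*Part 3.* The first $d+1$ equations in (10) make $\sum_i(\nu_i-m_i)L_i(h)$ independent of $h$, and the last makes it zero. So the coordinates of (11) sum to one. For $m_i>0$, the map $p\mapsto p+(\nu_i-m_i)\log(ep/m_i)$ takes the value $\nu_i\ge0$ at $m_i$ and is nondecreasing for $p\ge m_i$. Also $\mathbb E\nu_i=m_i$. Thus (11) is an unbiased monotone watermark, and it is lossless by (3).

A vertex of the polytope has at most $d+2$ nonzero coordinates. The bound follows from
$$\mathrm{TV}(R_\nu(P_{h_0}),P_{h_0})\ge\sum_{i:\,\nu_i=0}m_iL_i(h_0).\qquad∎$$

**Proof of the genericity statements in Section 5.1.** The vectors $(w_i,-1)$ are pairwise independent. As in Lemma 4, their $k$-th powers are independent for $k\ge n-1$, so $D\le n-2$. Squares of linear forms span the quadratic forms, so the $n$ squares are generically independent when $n\le\binom{d+2}2$. Differentiation in $t$ then gives independence of all higher powers, so $D\le1$.

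For (Sphere), fix $h$. Independence of the forms is the nonvanishing of an analytic function of the embeddings and biases, so one example suffices. Quadratic forms on $h^\perp$ have dimension $d(d-1)/2\ge n+1$. Hence $|\eta|^2$ and the $\langle w_i,\eta\rangle^2$ are independent for generic $w_i\in h^\perp$. Since $n>d$, we can choose such $w_i$ with $0$ in the interior of their convex hull in $h^\perp$. Suitable biases then give $\mu(h)=0$. ∎

## C Extension to Other Draft Models

The drafter need not share the target's head. Let $\mathcal Q$ be any family of draft distributions such that, for each $i$, the closure of $\{Q(i):Q\in\mathcal Q\}$ contains $p_i(H)$. Suppose that $R'$ is unbiased and that (2) holds with $\varepsilon=0$ for every pair $(P_h,Q)$ with $h\in H$ and $Q\in\mathcal Q$.

The argument of Lemma 3 gives $\mathbb E|R_E(P_h)(i)-R'_E(Q)(i)|=|p_i(h)-Q(i)|$. Apply this at $h$ and at $h'$, use the triangle inequality, and let $Q(i)\to p_i(h)$. Together with unbiasedness, this gives
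$$\mathbb E|R_E(P_h)(i)-R_E(P_{h'})(i)|=|p_i(h)-p_i(h')| .$$
So $R$, used for both target and draft, is lossless on $H$. The restrictions on $R$ in Theorems 1, 8 and 9 therefore apply.

## D Limitation

As in [4], we study one draft token and require the watermarked output distribution to be independent of the drafter. The gap $\varepsilon$ in Corollary 7 comes from compactness and is not explicit. Theorem 1 covers rank two, but the classification on restricted hidden states does not cover rank two with more than three tokens. We also do not determine which heads with parallel differences admit lossless watermarks. Finally, modelling the reachable hidden states by an open set or a spherical patch is an idealization, and we have not checked the general-position conditions or measured $m$ on trained models.
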